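# Sharp local rates for the derivatives of a variance function with zeros in a heteroscedastic model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study pointwise estimation of the derivative $r^{(m)}(x)$ of a Hölder variance function that may vanish. The mean is known, the design is uniform and the errors have a bounded fourth moment. To every $r$ and $x$ we attach a rate $\Psi_n(r,x)$. Given the Hölder ball, one estimator attains this rate at all $r$ in the ball, with no logarithmic factor and no information about the zeros. For Gaussian errors, a matching two-point lower bound holds at every $r$ in the ball of half the radius. If $r^{(m)}$ has smoothness $s$, a zero of order $k\le m$ improves the usual rate $n^{-s/(2s+2m+1)}$ to $n^{-s/(2s+2(m-k)+1)}$. A zero of order $m<k<s+m$ gives $n^{-(k-m)}$. Unknown smoothness costs at most a logarithmic factor in the sample size.

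**Keywords:** variance function; derivative estimation; heteroscedastic model; local minimax risk; zeros

**Mathematics Subject Classification:** 62G05, 62G08, 62G20

## 1. Introduction

We observe independent pairs $(X_i,Y_i)$ from the heteroscedastic model

$$Y_i=f(X_i)U_i+g(X_i),\qquad i=1,\dots,n. \tag{1.1}$$

Here $X_i$ is uniform on $[0,1]$ and the mean function $g$ is known. The errors $U_i$ are identically distributed and independent of the design, with mean 0 and variance 1. The target is the derivative $r^{(m)}(x)$, $m\ge0$, of the variance function $r=f^2$.

Kou and Zhang [1] constructed wavelet estimators for this problem. When $r^{(m)}$ has Hölder smoothness $s$, their global rate is $n^{-s/(2s+2m+1)}$, as in regression with additive noise. To integrate by parts, they impose the condition

$$r^{(i)}(0)=r^{(i)}(1)=0,\qquad 0\le i<m. \tag{1.2}$$

For $m\ge1$ this also makes the noise die out at the endpoints. Each of the three variance functions in their simulations has a zero as well. In (1.1) the noise level is the unknown function itself, so the data become exact at a zero of $r$. How much do the zeros of $r$ reveal about its derivatives, and can this be used without knowing where they are?

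Worst-case rates for variance functions are studied by Brown and Levine [2], Wang et al. [3], Cai and Wang [4], Shen et al. [5] and Durastanti and Shevchenko [6]. Such rates do not register zeros. Malekian et al. [7] treat multiplicative noise with a signal bounded away from zero. The closest earlier results concern other models. Patschkowski and Rohde [8] obtain faster rates where a density is small, for smoothness at most two. Ray and Schmidt-Hieber [9] obtain value-dependent rates for higher smoothness, under a flatness condition that excludes zeros of order below the smoothness. In both works the rate depends on the value of the function at the point, and the upper bounds carry logarithms. Gaïffas [10] studies the related effect of a degenerate design.

In this paper we determine the local rate, up to constants, at each nonnegative Hölder function and each point. No assumption is made on the number, position or order of the zeros, or on small positive minima. Near a zero, the rate is not a function of $r(x)$ alone, and ordinary kernel and linear wavelet estimators can miss it by a power of $n$ at every bandwidth. Under (1.2), the minimax rate at the endpoints is $n^{-s/(2s+1)}$, so the $m$ differentiations cost nothing there.

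Several tools are borrowed. Weighting squared residuals by an estimated variance is classical (Davidian and Carroll [11]). The duality between linear estimators and a modulus of continuity is taken from Donoho [12], and the two-point benchmark from Cai and Low [13]. We also use medians of means [14] and Lepski's method, in the form of intersecting confidence intervals [15, 16]. The main new step is a pilot estimator that recovers the noise level down to resolution $1/n$, uniformly on the relevant window, within a random factor whose moments are bounded.

We now fix notation. Let $s>0$ and $\beta=s+m$, and let $d$ be the largest integer below $\beta$. For a closed interval $I$, put $\|v\|_I=\sup_I|v|$ and

$$|v|_{\beta,I}=\sup_{y\ne y'\in I}\frac{|v^{(d)}(y)-v^{(d)}(y')|}{|y-y'|^{\beta-d}},\qquad |v|_\beta=|v|_{\beta,[0,1]}.$$

We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Given $x\in[0,1]$ and $0<H\le1$, let

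$$W_H=[x-H,x+H]\cap[0,1],\qquad \chi_H(y)=\chi\big((y-x)/H\big).$$

Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Note that $H\le|W_H|\le2H$ and $|W_{2H}|\le2|W_H|$.

**Lemma 1.1.** *With constants depending only on $\beta$:*

*(i) $|I|^i\|v^{(i)}\|_I\lesssim |I|^{-1}\int_I|v|+|I|^\beta|v|_{\beta,I}$ for $0\le i\le d$;*

*(ii) if $v$ is defined on $W_H$, then $v\chi_H$, extended by zero, satisfies $|v\chi_H|_\beta\lesssim|v|_{\beta,W_H}+H^{-\beta}\|v\|_{W_H}$.*

Part (i) follows by subtracting a Taylor polynomial and using the equivalence of norms on polynomials of degree at most $d$. Part (ii) follows from (i) and the Leibniz rule.

## 2. Estimators and main theorem

We use the following assumptions on model (1.1).

**A1:** $r$ belongs to $\mathcal H(\beta,L):=\{r:0\le r\le L,\ |r|_\beta\le L\}$.

**A2:** $g$ is known and $X_i$ is uniform on $[0,1]$.

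**A3:** $\mathrm E[U_1^4]\le\mu$ for a known constant $\mu$.

Condition (1.2) is not assumed. All estimators use $Z_i=(Y_i-g(X_i))^2=r(X_i)U_i^2$.

Let $W\ni x$ be an interval and let $w$ be a weight on $W$, bounded above and away from zero. Call $v$ *admissible* for $(W,w)$ if $|v|_{\beta,W}\le L$ and $n\int_Wv^2/w^2\le1$. Let $\Psi(W,w)$ be the supremum of $v^{(m)}(x)$ over admissible $v$. The local rate is

$$\Psi_n(r,x):=\Psi([0,1],\bar r),\qquad \bar r(y):=\max_{y'\in[0,1],\,|y'-y|\le1/n}r(y')+Ln^{-\beta}. \tag{2.1}$$

It is evaluated explicitly in Section 3. After dividing $Z_i$ by $L$, we may take $L=1$ in the construction and in all proofs. By Lemma 1.1 and the Cauchy–Schwarz inequality, an admissible $v$ then satisfies

$$|I|^i\|v^{(i)}\|_I\lesssim|I|^\beta+\frac{\|w\|_I}{\sqrt{n|I|}},\qquad I\subset W,\quad 0\le i\le d. \tag{2.2}$$

The estimator involves constants $c_0,\varepsilon,\Lambda$ and an integer $q$. They depend only on $\beta$ and are chosen in Lemmas 4.2 and 4.3.

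Let $n_1=\lfloor n/2\rfloor$. For an interval $I$, form as many disjoint blocks of size $\lceil4\mu/(\varepsilon^2|I|)\rceil$ as possible from the first $n_1$ observations. Let $\hat A(I)$ be a median of the block averages of $Z_i\mathbb I_{\{X_i\in I\}}/|I|$, or 0 if there is no block. Put

$$\hat S(I)=\hat A(I)+|I|^\beta,\qquad \phi(I)=|I|^\beta\sqrt{n|I|}.$$

*Step 1: the window.* Let $\hat H$ be the largest $H\in\{1,\frac12,\frac14,\dots\}$ with $\hat S(W_H)\ge\phi(W_H)$, and let $\hat W=W_{\hat H}$. The inequality holds automatically once $n|W_H|\le1$, so $n|\hat W|>\frac12$.

*Step 2: the partition.* Start with $I=\hat W$ and cut $I$ into $q$ equal test pieces $I_1,\dots,I_q$. Declare $I$ a leaf if

$$n|I|\le1\qquad\text{or}\qquad \min_l\hat A(I_l)\ge\tfrac14c_0\hat S(I). \tag{2.3}$$

Otherwise bisect $I$ and treat both halves in the same way. Every visited cell has $n|I|>\frac12$.

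*Step 3: the weight.* Put $\omega(\hat W)=\phi(\hat W)$. For a visited cell $I$ with parent $I'$, let $\omega(I)$ be the point of $[\omega(I')/\Lambda,\Lambda\omega(I')]$ nearest to $\hat S(I)$. On each leaf $I$, let $\hat w$ equal $\omega(I)$ rounded up to a power of 2.

*Step 4: the kernel.* Put $\hat\Psi_n=\Psi(\hat W,\hat w)$. Choose $K\in L^2(\hat W)$, extended by zero, such that

$$\sup_{|v|_{\beta,\hat W}\le1}\Big|\int Kv-v^{(m)}(x)\Big|\le\hat\Psi_n,\qquad \int K^2\hat w^2\le n\hat\Psi_n^2. \tag{2.4}$$

Such a kernel exists by Lemma 4.4. Only finitely many pairs $(\hat W,\hat w)$ can occur, so the choice is measurable. The estimator of $r^{(m)}(x)$ is

$$\hat T_n=\frac1{n-n_1}\sum_{i>n_1}K(X_i)Z_i. \tag{2.5}$$

**Main theorem.** *Consider model (1.1) under A1–A3. Let $x\in[0,1]$ and $\Psi_n=\Psi_n(r,x)$.*

*(a) There is $C=C(\beta,\mu)$ such that, for all $n\ge2$ and all $r\in\mathcal H(\beta,L)$,*

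$$\mathrm E_r\big[(\hat T_n-r^{(m)}(x))^2\big]\le C\Psi_n^2. \tag{2.6}$$

*Moreover,*

$$\mathrm E_r\big[(\hat T_n-r^{(m)}(x))^2/\hat\Psi_n^2\big]\le C,\qquad \mathrm E_r\big[\hat\Psi_n^2\big]\le C\Psi_n^2. \tag{2.7}$$

*(b) Let $U_i\sim N(0,1)$. There are $c>0$ and $n_0$, depending only on $\beta$, with the following property. For all $n\ge n_0$ and all $r\in\mathcal H(\beta,L/2)$, there is $r_*\in\mathcal H(\beta,L)$ such that*

$$\inf_T\max_{\rho\in\{r,r_*\}}\mathrm E_\rho\big[(T-\rho^{(m)}(x))^2\big]\ge c\Psi_n^2, \tag{2.8}$$

*where the infimum is over all estimators.*

*(c) Fix $m<\beta_1<\beta_2$ and $1\le\tilde p<\infty$. There are integers $n'\sim n/\ln n$ and an estimator $\hat T_n^{ad}$, not depending on $\beta$, such that for large $n$, uniformly in $\beta\in[\beta_1,\beta_2]$, $r\in\mathcal H(\beta,L)$ and $x$,*

$$\mathrm E_r\big[|\hat T_n^{ad}-r^{(m)}(x)|^{\tilde p}\big]\lesssim\Psi_{n'}(r,x)^{\tilde p}.$$

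**Remark 1.** In (b) the statistician is told that the truth is one of two given functions. Part (a) matches this benchmark at every such $r$ simultaneously. Ignorance of the zeros therefore costs only a constant factor.

**Remark 2.** By (2.7), the interval $\hat T_n\pm(C/\alpha)^{1/2}\hat\Psi_n$ has coverage at least $1-\alpha$ over the whole ball. Its expected length at $r$ is at most a constant times $\Psi_n(r,x)$.

**Remark 3.** Take $I=W_h$ with $h=n^{-1/(2\beta+1)}$ in (2.2), and test (2.1) with a multiple of $n^{-s}(y-x)^m\chi_{1/n}$. This gives

$$Ln^{-s}\lesssim\Psi_n(r,x)\lesssim Ln^{-s/(2s+2m+1)}. \tag{2.9}$$

Thus the local rate is never slower than the usual one.

## 3. Rates near a zero

The next result covers a zero of order $k$, where $b=0$, and a small positive minimum, where $b>0$.

**Theorem 3.1.** *Let $1\le k<\beta$ be an integer and let $z,b\in[0,1]$. Suppose that $r\in\mathcal H(\beta,L)$ and that $r(y)\sim(|y-z|+b)^k$ for all $y\in[0,1]$ within a fixed distance of $x$. Put*

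$$b_n=b+1/n,\qquad D=|x-z|+b_n,\qquad H=n^{-1/(2(\beta-k)+1)}.$$

*Then, for large $n$ and uniformly in $x,z,b$,*

$$\Psi_n(r,x)\sim\begin{cases}(D^{2k}/n)^{s/(2s+2m+1)},&D\ge H,\\[2pt] n^{-s/(2s+2(m-k)+1)},&D\le H,\ k\le m,\\[2pt] D^{k-m}H^{\beta-k}+D^{k-m-1}\sqrt{b_n/n},&D\le H,\ k>m.\end{cases} \tag{3.1}$$

*The upper bounds need only $r(y)\lesssim(|y-z|+b)^k$.*

*Proof.* Near $x$ we have $\bar r(y)\sim(|y-z|+b_n)^k$. Also $H^k/\sqrt{nH}=H^\beta$. The seminorms of all test functions below are bounded by Lemma 1.1(ii).

Suppose $D\ge H$. Then $h=(D^{2k}/n)^{1/(2\beta+1)}\le D$, and (2.2) on $W_h$ gives $\Psi_n\lesssim h^s$. Since $\bar r\gtrsim D^k$ on $W_{h/2}$, a constant multiple of $h^s(y-x)^m\chi_{h/2}$ is admissible. Hence $\Psi_n\sim h^s$.

Suppose $D\le H$ and $k\le m$. Then (2.2) on $W_H$ gives $\Psi_n\lesssim H^s$. The function $v=H^s(y-z)^m\chi_H$ satisfies $|v|/\bar r\lesssim H^{\beta-k}=(nH)^{-1/2}$. A constant multiple of it is admissible, so $\Psi_n\sim H^s$.

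Suppose $D\le H$ and $k>m$, and let $v$ be admissible. Apply (2.2) to the neighbourhoods of $z$ in $[0,1]$ of radii $H$ and $b_n$. Since $b_n\le H$, this gives

$$|v^{(k)}(y)|\lesssim H^{\beta-k}\quad(|y-z|\le H),\qquad |v^{(i)}(z)|\lesssim b_n^{k-i}/\sqrt{nb_n}\quad(i<k).$$

Taylor's formula for $v^{(m)}$ at $z$ yields the upper bound. For the lower bound, choose $z'\in\{z-b_n,z+b_n\}$ with $|x-z'|=D$, and put

$$v_1=H^{\beta-k}(y-z')^k\chi_H,\qquad v_2=\sqrt{b_n/n}\,(y-z')^{k-1}\chi_H.$$

Both are $O(H^\beta)$. Moreover $|v_1|/\bar r\lesssim(nH)^{-1/2}$ and $n\int v_2^2/\bar r^2\lesssim b_n\int(|y-z|+b_n)^{-2}dy\lesssim1$. Constant multiples of both are admissible, and their $m$th derivatives at $x$ give the two terms in (3.1). □

We can now measure what the boundary condition of [1] is worth.

**Corollary 3.2.** *Let $m\ge1$ and $U_i\sim N(0,1)$. Put $\Delta=\max\{\min(x,1-x),\,n^{-1/(2s+1)}\}$. For large $n$, uniformly in $x$, the minimax root mean squared error for $r^{(m)}(x)$ over the functions in $\mathcal H(\beta,L)$ satisfying (1.2) is of order*

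$$(\Delta^{2m}/n)^{s/(2s+2m+1)}.$$

*Within distance $n^{-1/(2s+1)}$ of an endpoint, this equals $n^{-s/(2s+1)}$.*

*Proof.* By symmetry let $x\le\frac12$. Condition (1.2) and Lemma 1.1 give $r(y)\lesssim y^m$. The upper bound follows from (2.6) and Theorem 3.1 with $k=m$ and $z=b=0$.

For the lower bound, take $r=cy^m(1-y)^m$ with $c$ small. The test functions $v$ from the first two cases of the preceding proof satisfy $|v|\lesssim r$ and $n\int v^2/r^2\lesssim1$. For small $c'$, the function $r+c'v$ lies in the ball and satisfies (1.2). Lemma 4.5 applied to $r$ and $r+c'v$ completes the proof. □

The simulation examples of [1] illustrate (3.1). Their functions $r_2$ and $r_3$ have double zeros. At these points, for $\beta>2$, the local rates for $r$, $r'$ and $r''$ are $n^{-2}$, $n^{-1}$ and $n^{-(\beta-2)/(2\beta-3)}$. Their function $r_1$ has a zero of order four at $\frac12$, where the rate for $r'$ is $n^{-3}$ if $\beta>4$.

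A local choice of bandwidth is not enough to attain (3.1).

**Proposition 3.3.** *Let $U_i\sim N(0,1)$ and $r(y)\sim|y-z|^k$ on $[0,1]$, with $k>m$ an integer. Let $K_h$ be any deterministic kernel supported in $W_h$, with $|K_h|\le Ch^{-m-1}$ and $\int K_h(y)(y-x)^mdy=m!$. Then, uniformly in $h$,*

$$\mathrm{Var}\Big(\frac1n\sum_{i=1}^nK_h(X_i)Z_i\Big)\gtrsim\frac{|x-z|^{2k-2m-1}}n.$$

*Proof.* Conditioning on the design shows that the variance is at least $\frac2n\int K_h^2r^2$. The moment condition gives $\int|K_h|\ge h^{-m}$.

Put $a=|x-z|+h$. For $c<\frac13$, the set $\{y\in W_h:|y-z|\le ca\}$ has measure at most $6ch$. For small $c$ it therefore carries at most half of $\int|K_h|$. The Cauchy–Schwarz inequality on its complement gives $\int K_h^2r^2\gtrsim a^{2k}h^{-2m-1}\ge a^{2k-2m-1}$. □

For example, let $m<k<\beta$ and $|x-z|=\sqrt{H/n}$, with $H$ as in Theorem 3.1. The standard deviation of every such estimator is then at least of order $(nH)^{1/4}\Psi_n$, and $nH$ is a positive power of $n$. This class includes the linear wavelet estimator of [1] with $g=0$, at every level where its kernel is supported inside $(0,1)$.

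## 4. Proof of main theorem

### 4.1. Auxiliary results

Throughout, $L=1$ and $r\in\mathcal H(\beta,1)$. Constants depend only on $\beta$ and $\mu$, and can be taken uniform for $\beta$ in a compact subset of $(0,\infty)$. For $I\subset[0,1]$, put

$$A(I)=\frac1{|I|}\int_Ir,\qquad S(I)=\|r\|_I+|I|^\beta.$$

**Lemma 4.1.** *There is $C_1\ge1$ such that, for all intervals $J\subset I$,*

$$S(I)\le C_1\big(A(I)+|I|^\beta\big), \tag{4.1}$$

$$S(J)\le S(I)\le C_1(|I|/|J|)^\beta S(J), \tag{4.2}$$

$$\max_Jr-\min_Jr\le C_1(|J|/|I|)S(I)+|J|^\beta. \tag{4.3}$$

*If $n|I|\ge\frac12$ and $y\in I$, then*

$$(n|I|)^{-\beta}S(I)\lesssim\bar r(y)\lesssim S(I). \tag{4.4}$$

*Proof.* Since $r\ge0$, (4.1) is Lemma 1.1(i) with $i=0$. The same lemma gives $\|r^{(i)}\|_J\lesssim|J|^{-i}S(J)$, and Taylor's formula at a point of $J$ gives (4.2). Inequality (4.3) follows from $\|r'\|_I\lesssim S(I)/|I|$ if $d\ge1$, and from the Hölder condition if $d=0$.

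Finally, $\bar r(y)\sim S(J)$ for $J=[y-\frac1n,y+\frac1n]\cap[0,1]$. Comparing both $I$ and $J$ with $I\cup J$ by (4.2) gives (4.4). □

The function $r$ may have infinitely many zeros. The next lemma shows that, on a window where the stochastic error dominates the bias, only boundedly many are visible at each scale. It uses Rolle's theorem in the manner familiar from sublevel set estimates.

**Lemma 4.2.** *There is $c_0=c_0(\beta)>0$ with the following property. Call $I$ low if $\min_Ir<c_0S(I)$. If $S(W)\ge\frac12\phi(W)$, then each generation of dyadic subintervals of $W$ of length greater than $1/(2n)$ contains at most $C$ low intervals.*

*Proof.* Write $h=|W|$. If $nh$ is bounded, so is the number of intervals in question. We may therefore assume $h^\beta\le\eta S(W)$, where $\eta>0$ is as small a constant as we need.

Let $a=1/(4d+4)$. At every $y\in W$, Taylor's formula gives

$$S(W)\le\sum_{i=0}^dh^i|r^{(i)}(y)|+2h^\beta.$$

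Hence $h^i|r^{(i)}(y)|\ge2aS(W)$ for some $i\le d$. For $i<d$, the function $h^ir^{(i)}$ has Lipschitz constant $O(S(W)/h)$ on $W$. For $i=d$, its oscillation on $W$ is at most $h^\beta\le aS(W)$.

So $W$ can be cut into boundedly many intervals, on each of which $h^i|r^{(i)}|\ge aS(W)$ for one fixed $i$. If $i\ge1$, then $r'$ has at most $i-1$ zeros there, by Rolle's theorem. Cutting at these zeros leaves boundedly many pieces. On each piece, either $r\ge aS(W)$ or $r$ is monotone.

All but boundedly many intervals $I$ of a generation lie in one piece together with both of their neighbours. On a piece of the first kind, $\min_Ir\ge aS(I)$. On a piece of the second kind, one neighbour $I'$ satisfies $\|r\|_{I'}\le\min_Ir$. Then (4.2) gives

$$S(I)\le S(I\cup I')\le2^\beta C_1\big(\min_Ir+|I|^\beta\big),\qquad |I|^\beta\le C_1\eta S(I).$$

For small $\eta$, it follows that $\min_Ir\ge S(I)/(2^{\beta+1}C_1)$. Take $c_0=\min\{a,1/(2^{\beta+1}C_1)\}$. □

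**Lemma 4.3.** *The constants $q,\varepsilon,\Lambda$ can be chosen so that the following holds. There is a random variable $N\ge1$, determined by $r$ and the first $n_1$ observations, such that $\mathrm P(N>u)\le Ce^{-cu}$ and*

$$C^{-1}N^{-C}\le\hat w/\bar r\le CN^C\ \text{ on }\hat W,\qquad \|\hat w\|_{\hat W}\le CN^C\phi(\hat W). \tag{4.5}$$

*Proof.* Call $I$ *accurate* if $|\hat A(I)-A(I)|\le\varepsilon\|r\|_I$. The variable $Z_i\mathbb I_{\{X_i\in I\}}/|I|$ has mean $A(I)$ and second moment at most $\mu\|r\|_I^2/|I|$. By Chebyshev's inequality, each block average has error greater than $\varepsilon\|r\|_I$ with probability at most $\frac14$. Hoeffding's inequality then gives

$$\mathrm P(I\text{ is not accurate})\le Ce^{-cn|I|}. \tag{4.6}$$

Choose $\varepsilon$ and $q$ so that $\varepsilon+C_1/q+q^{-\beta}\le c_0/(16C_1)$. By (4.1), an accurate interval satisfies

$$S(I)/(2C_1)\le\hat S(I)\le2S(I). \tag{4.7}$$

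Suppose that $n|I|>1$ and that $I$ and its test pieces are accurate. If (2.3) fails, then $\min_Ir\le(c_0/2+\varepsilon)S(I)$, so $I$ is low. If (2.3) holds, then (4.3) and (4.7) give

$$\min_Ir\ge\Big(\frac{c_0}{8C_1}-\varepsilon-\frac{C_1}q-q^{-\beta}\Big)S(I)\ge\frac{c_0}{16C_1}S(I). \tag{4.8}$$

■ *Definition of $N$.* A window means an interval $W_H$ with $H$ dyadic. Let $C_2=2^{\beta+3/2}C_1$, and call a window $W$ *balanced* if

$$\tfrac12\phi(W)\le S(W)\le C_2\phi(W).$$

If $W'\subset W$ are both balanced, then (4.2) gives $\sqrt{|W|}\le2C_1C_2\sqrt{|W'|}$. Hence there are boundedly many balanced windows.

Let $\mathcal F$ consist of all windows, both halves of every low dyadic subinterval $I$ of a balanced window with $n|I|>1$, and the test pieces of all these intervals. This family is deterministic. By Lemma 4.2, it has boundedly many members with length in any range $[h,2h]$.

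Let $N$ be the maximum of 1 and the numbers $n|I|$ over inaccurate $I\in\mathcal F$. Summing (4.6) gives $\mathrm P(N>u)\le Ce^{-cu}$. Below, $u\approx v$ means $C^{-1}N^{-C}\le u/v\le CN^C$.

■ *The window.* Suppose $n|\hat W|>N$. Then $\hat W$ is accurate, so $S(\hat W)\ge\frac12\phi(\hat W)$. If $\hat H<1$, the window $W_{2\hat H}$ is accurate and was rejected, so

$$S(\hat W)\le S(W_{2\hat H})\le2C_1\phi(W_{2\hat H})\le C_2\phi(\hat W).$$

If $\hat H=1$, the same bound follows from $S(\hat W)\le2$. Thus $\hat W$ is balanced.

Suppose instead $n|\hat W|\le N$. Then $S(\hat W)\ge|\hat W|^\beta\ge\phi(\hat W)/\sqrt N$. Let $W'$ be the smallest window with $n|W'|>N$, or $[0,1]$ if there is none. Then $n|W'|\le2N$, and $S(W')\le2C_1\phi(W')$ as above. Since $n|\hat W|>\frac12$, we get $S(\hat W)\lesssim N^{\beta+1/2}\phi(\hat W)$.

In both cases,

$$S(\hat W)\approx\phi(\hat W). \tag{4.9}$$

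■ *Large cells.* Call a visited cell large if $n|I|>qN$. If a large cell exists, then $\hat W$ is large and therefore balanced. By induction down the tree, each large cell and its test pieces belong to $\mathcal F$ and are accurate. Indeed, if such a cell is bisected, it is low, so its halves and their test pieces belong to $\mathcal F$.

At the root, $S(\hat W)/C_2\le\omega(\hat W)\le2S(\hat W)$. Take $\Lambda=\max\{2C_2,2^{\beta+2}C_1^2\}$. By (4.2), (4.7) and induction, $\omega(I)=\hat S(I)$ for every other large cell. On a large leaf, (4.4) and (4.8) now give $\hat w\sim S(I)\sim\bar r$.

■ *Other leaves.* Let $I$ be a leaf with $n|I|\le qN$. Let $I^*$ be its smallest large ancestor, or $\hat W$ if there is none. By the preceding step or (4.9), $\omega(I^*)\approx S(I^*)$.

At most $\log_2(4qN)$ generations separate $I$ from $I^*$. Each changes $\omega/S$ by a bounded factor, because of (4.2) and the clipping in Step 3. Hence $\omega(I)\approx S(I)$. By (4.4), $S(I)\approx\bar r$ on $I$.

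This proves the first part of (4.5). The second follows from the first, (4.4) and (4.9). □

**Lemma 4.4.** *A kernel satisfying (2.4) exists.*

*Proof.* This is the duality of [12]. By (2.2), $\hat\Psi_n$ is finite, and it is clearly positive. On $C^\beta(\hat W)\times L^2(\hat W)$, consider the seminorm

$$p(v_1,v_2)=\max\big\{|v_1|_{\beta,\hat W},\ \sqrt n\,\|v_2/\hat w\|_{L^2}\big\}.$$

On the diagonal, the functional $\ell(v,v)=v^{(m)}(x)$ satisfies $|\ell|\le\hat\Psi_np$. Extend it with the same bound by the Hahn–Banach theorem. Then $\ell(0,v)=\int Kv$ for some $K$ with $\|K\hat w\|_{L^2}\le\sqrt n\hat\Psi_n$. Also,

$$\Big|v^{(m)}(x)-\int Kv\Big|=|\ell(v,0)|\le\hat\Psi_n|v|_{\beta,\hat W}.\qquad\square$$

**Lemma 4.5.** *Let $U_i\sim N(0,1)$. Suppose that $r,r_*\ge0$ and $n\int(r-r_*)^2/(r+r_*)^2\le B$, with $0/0=0$. If $n\ge2B$, then the left side of (2.8) is at least $c(B)\,|r^{(m)}(x)-r_*^{(m)}(x)|^2$ for some $c(B)>0$.*

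*Proof.* For $a+a'>0$, the Hellinger affinity of $N(0,a)$ and $N(0,a')$ is

$$\Big(1-\frac{(a-a')^2}{(a+a')^2}\Big)^{1/4}\ge1-\frac{(a-a')^2}{(a+a')^2}.$$

The two sample laws $P$ and $P_*$ therefore have affinity at least $(1-B/n)^n\ge e^{-2B}$. Le Cam's inequality [17, Chapter 2] gives $\int\min(dP,dP_*)\ge\frac12e^{-4B}$. Now integrate the inequality $(T-t)^2+(T-t_*)^2\ge\frac12(t-t_*)^2$ against $\min(dP,dP_*)$, with $t=r^{(m)}(x)$ and $t_*=r_*^{(m)}(x)$. □

### 4.2. Proof of main theorem

**Proof of (a).** Condition on the first $n_1$ observations. By (2.4), the bias of $\hat T_n$ is at most $\hat\Psi_n$ in absolute value. Its variance is at most $\frac{2\mu}n\int K^2r^2$. Since $r\le\bar r\le CN^C\hat w$ on $\hat W$, the conditional mean squared error is at most

$$CN^C\hat\Psi_n^2. \tag{4.10}$$

Let $v$ be admissible for $(\hat W,\hat w)$. By (2.2) and (4.5), $\|v\|_{\hat W}\le CN^C\hat H^\beta$. Lemma 1.1(ii) and (4.5) then give

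$$|v\chi_{\hat H}|_\beta\le CN^C,\qquad n\int_0^1(v\chi_{\hat H})^2/\bar r^2\le CN^C.$$

The cutoff does not change the derivatives at $x$. Hence $\hat\Psi_n\le CN^C\Psi_n$. All moments of $N$ are bounded, so this inequality and (4.10) prove (2.6) and (2.7).

**Proof of (b).** Choose $v$ admissible for $([0,1],\bar r)$ with $v^{(m)}(x)\ge\Psi_n/2$. We cannot simply add a multiple of $v$ to $r$, because the sum may be negative near a zero. We first fill in the zeros near $x$, and show that this has bounded statistical cost.

Let $W=W_H$ be the largest window with $S(W)\ge\phi(W)$. As in Lemma 4.3, $W$ is balanced and $n|W|>\frac12$. Define

$$J_y=\big[(1-\tfrac1n)y,\ (1-\tfrac1n)y+\tfrac1n\big],\qquad \tilde r(y)=A(J_y)+n^{-\beta}.$$

Then $y\in J_y\subset[0,1]$ and $|\tilde r|_\beta\le|r|_\beta$. By (4.1) and (4.4), $\tilde r\sim\bar r$. If $y\in I$ and $n|I|>\frac12$, then (4.3) and (4.2), applied with $I\cup J_y$, give

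$$|\tilde r(y)-r(y)|\lesssim\frac{S(I)}{n|I|}+n^{-\beta}. \tag{4.11}$$

Taking $I=W$ shows that $\|\tilde r-r\|_W\lesssim H^\beta$.

■ *The cost of filling in.* Partition $W$ by repeatedly bisecting every low cell with $n|I|>1$. By Lemma 4.2, the final partition has boundedly many cells in each generation. On each final cell $I$ we have $\bar r\gtrsim S(I)$: either $I$ is not low, or $n|I|\le1$ and (4.4) applies. Applied to $W$, (4.4) also gives $\bar r\gtrsim n^{-\beta}\sqrt{n|W|}$ on $W$. Therefore (4.11) yields

$$n\int_W\frac{(\tilde r-r)^2}{\bar r^2}\lesssim\sum_I\frac1{n|I|}+1\lesssim1. \tag{4.12}$$

The last bound holds because the lengths are dyadic fractions of $|W|$ and exceed $1/(2n)$.

■ *The alternatives.* Apply (2.2) on $W$ and on $J_y$, and use (4.4). This gives $\|v\|_W\lesssim H^\beta$ and $|v|\lesssim\bar r$. Choose a constant $\tau\in(0,1)$ with $\tau|v|\le\tilde r/2$. For a constant $\theta\in(0,1)$, put

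$$r_\pm=r+\theta\chi_H(\tilde r-r\pm\tau v)=(1-\theta\chi_H)r+\theta\chi_H(\tilde r\pm\tau v).$$

Then $r_\pm\ge\theta\chi_H\tilde r/2\ge0$. By Lemma 1.1(ii), the supremum norm and the seminorm of $r_\pm-r$ are $O(\theta)$. Since $r\in\mathcal H(\beta,\frac12)$, we have $r_\pm\in\mathcal H(\beta,1)$ for small $\theta$. Moreover,

$$\frac{|r_\pm-r|}{r_\pm+r}\le2\,\mathbb I_W\,\frac{|\tilde r-r|+|v|}{\tilde r}.$$

By (4.12) and the admissibility of $v$, Lemma 4.5 applies to both pairs $(r,r_\pm)$, with $B$ depending only on $\beta$. Finally,

$$r_+^{(m)}(x)-r_-^{(m)}(x)=2\theta\tau v^{(m)}(x)\ge\theta\tau\Psi_n.$$

So one choice $r_*\in\{r_+,r_-\}$ has $|r_*^{(m)}(x)-r^{(m)}(x)|\ge\theta\tau\Psi_n/2$. This proves (2.8).

**Proof of (c).** By Lemma 1.1, there is $C_0$ such that every $r\in\mathcal H(\beta,1)$ satisfies $|r^{(m)}(x)|\le C_0$ and belongs to $\mathcal H(\gamma,C_0)$ for all $\gamma\in[\beta_1,\beta]$.

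Split the sample into $M=\lceil\kappa\ln n\rceil$ blocks of size $n'=\lfloor n/M\rfloor$, where $\kappa$ is a large constant. Let $\Gamma=\{\beta_1+j/\ln n:j\ge0\}\cap[\beta_1,\beta_2]$. Write $\Psi^\gamma$ for the rate (2.1) with sample size $n'$, smoothness $\gamma$ and radius $C_0$.

For each $\gamma\in\Gamma$ and each block, form the interval of Remark 2 with parameters $(\gamma,C_0)$ and $\alpha=\frac18$. Let $I_\gamma$ have as endpoints the medians of the left and of the right endpoints. Intersect $[-C_0,C_0]$ successively with the $I_\gamma$, in increasing order of $\gamma$. Let $\hat T_n^{ad}$ be the midpoint of the last nonempty intersection.

Suppose $\gamma\le\beta$. By (2.7) and Markov's inequality, with probability at least $\frac34$ a block interval contains $r^{(m)}(x)$ and has length at most $C\Psi^\gamma$. By Hoeffding's inequality, with probability at least $1-e^{-M/8}$ the interval $I_\gamma$ contains $r^{(m)}(x)$ and has length at most $2C\Psi^\gamma$.

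Now let $\gamma$ be the largest grid point not exceeding $\beta$. Outside an event of probability at most $|\Gamma|e^{-M/8}$, both $\hat T_n^{ad}$ and $r^{(m)}(x)$ lie in $I_\gamma$, and the error is at most $2C\Psi^\gamma$. On that event the error is at most $2C_0$. By (2.9), its contribution to the risk is $O(\Psi_{n'}^{\tilde p})$ when $\kappa$ is large.

It remains to show that $\Psi^\gamma\lesssim\Psi_{n'}$. Since $\beta-\gamma\le1/\ln n$, the two weights in (2.1) are comparable. Let $v$ be admissible for $\Psi^\gamma$, and extend it to $\mathbb R$ by its Taylor polynomials at 0 and 1. Convolve it, at bandwidth $h=n^{-a}$, with a smooth compactly supported kernel that reproduces polynomials of degree at most $\lceil\beta_2\rceil$. For a large constant $a=a(\beta_1,\beta_2,m)$, the result $v_h$ satisfies

$$|v_h|_\beta\lesssim h^{\gamma-\beta}\le e^a,\qquad |v_h-v|\lesssim h^\gamma\le n^{-\beta-1/2},\qquad |v_h^{(m)}-v^{(m)}|\lesssim h^{\gamma-m}\le n^{-s}.$$

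By the first two bounds, a constant multiple of $v_h$ is admissible for $\Psi_{n'}$. By the third bound and (2.9), $v^{(m)}(x)\lesssim\Psi_{n'}$. □

## 5. Conclusions

For Hölder variance functions with a known mean and uniform design, the local rate for $r^{(m)}(x)$ is the modulus (2.1), in which the noise level is $r$ blurred at scale $1/n$. One estimator attains this rate under a fourth moment bound, without knowing the zeros, and a two-point argument shows that it is optimal for Gaussian errors. A zero of order $k\le m$ cancels the cost of $k$ differentiations. In particular, the boundary condition (1.2) cancels all $m$ of them at the endpoints. We have not treated general Besov balls or an unknown mean, and we do not claim that the logarithm in part (c) is necessary at every $r$.

## References

1. J. Kou, H. Zhang, Wavelet estimations of the derivatives of variance function in heteroscedastic model, *AIMS Math.*, **8** (2023), 14340–14361.
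2. L. D. Brown, M. Levine, Variance estimation in nonparametric regression via the difference sequence method, *Ann. Statist.*, **35** (2007), 2219–2232.
3. L. Wang, L. D. Brown, T. T. Cai, M. Levine, Effect of mean on variance function estimation in nonparametric regression, *Ann. Statist.*, **36** (2008), 646–664.
4. T. T. Cai, L. Wang, Adaptive variance function estimation in heteroscedastic nonparametric regression, *Ann. Statist.*, **36** (2008), 2025–2054.
5. Y. Shen, C. Gao, D. Witten, F. Han, Optimal estimation of variance in nonparametric regression with random design, *Ann. Statist.*, **48** (2020), 3589–3618.
6. C. Durastanti, R. Shevchenko, Adaptive thresholding for wavelet-based nonparametric heteroskedastic variance estimation on the sphere, arXiv:2601.03920.
7. R. Malekian, H. Xing, A. Maleki, Is speckle noise more challenging to mitigate than additive noise? arXiv:2409.16585.
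8. T. Patschkowski, A. Rohde, Adaptation to lowest density regions with application to support recovery, *Ann. Statist.*, **44** (2016), 255–287.
9. K. Ray, J. Schmidt-Hieber, Minimax theory for a class of nonlinear statistical inverse problems, *Inverse Probl.*, **32** (2016), 065003.
10. S. Gaïffas, Convergence rates for pointwise curve estimation with a degenerate design, *Math. Methods Statist.*, **14** (2005), 1–27.
11. M. Davidian, R. J. Carroll, Variance function estimation, *J. Amer. Statist. Assoc.*, **82** (1987), 1079–1091.
12. D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.*, **22** (1994), 238–270.
13. T. T. Cai, M. G. Low, A framework for estimation of convex functions, *Statist. Sinica*, **25** (2015), 423–456.
14. A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, New York: Wiley, 1983.
15. O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, **35** (1991), 454–466.
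16. A. Goldenshluger, A. Nemirovski, On spatially adaptive estimation of nonparametric regression, *Math. Methods Statist.*, **6** (1997), 135–170.
17. A. B. Tsybakov, *Introduction to nonparametric estimation*, New York: Springer, 2009.
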